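# The Exact Gain Margin of Non-Negative Consensus with Period Averaging and Arbitrary Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-wing drones with a common constant speed can reach a formation by weaving: a drone that is ahead gives up distance, which it can never recover. The protocol of Xu et al. sets the weave from positions averaged over one oscillation period $T$. A drone may therefore overshoot, and its neighbors must then give up distance too. We ask which gains make this exchange die out.

Let $K_i$ be the product of $T$, the degree and the gain of drone $i$. For the disturbance-free along-path dynamics on any connected undirected graph, we prove that the formation is reached, with a finite loss of distance, if $K_i<4$ for all $i$. Communication delays may be time-varying, asymmetric and unbounded, provided that old information is eventually replaced. On every such graph, the constant $4$ cannot be raised even for one drone. For the time-invariant protocol without communication delays, convergence holds for $K_i<\pi^2/2$, which is sharp on bipartite graphs. The linear protocol fails under suitable delays for every common $K_i>1$, so the sign constraint multiplies the margin by at least four. The main tool is a sharp passivity inequality for a one-sided integrator driven by a moving average.

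## I. Introduction

An aircraft that does not actuate its speed can still coordinate with others by lengthening its route. Xu, Bautista, Hinojosa and García de Marina [1] use a lateral oscillation for this purpose. Since an oscillation can only slow a drone's progress, their consensus protocol has a non-negative output. Since it also makes the progress ripple, the protocol is fed with positions averaged over one period.

The consensus theorem of [1] treats these averages as single integrators and places no condition on the gain. The flight data in the same paper show the lag that the averaging introduces. This lag interacts with the sign constraint. A drone that has waited too long cannot undo the mistake, so its neighbors must wait for it, and they may overshoot in turn. One might expect such a ratchet to be more fragile than linear consensus. We prove that it tolerates larger gains, and we find the exact constants.

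Delays in linear consensus have been studied extensively. If only the neighbors' states are delayed, consensus survives any bounded delay [2], [3]. If an agent's own state is delayed too, the gain must be limited. For a uniform delay $\tau$, the exact conditions are $\lambda_{\max}(L)\tau<\pi/2$ when the delay is constant [4], and $\lambda_{\max}(L)\sup\tau<3/2$ when it varies [5]. The latter rests on the scalar theorem of Myshkis; see [6], [7] for its extensions to distributed delays.

The closest setting to ours combines an input delay with separate communication delays. There, frequency-domain methods give local, degree-based conditions for linear agents and constant delays [8], [9], and small-delay conditions are available for nonlinear all-to-all coupling [10]. None of these results exploits the sign of the input. Unilateral interactions are treated in [11] through monotonicity of the flow, which an overshoot destroys. Work following [1] addresses elliptic paths [12] and imperfect actuation and sensing [13]. We know of no earlier sharp margin for non-negative consensus with a delayed own state.

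The table summarizes our results for the time-invariant protocol when all drones have the same product $K=\text{gain}\times\text{degree}\times T$.

| Setting | Linear protocol | Non-negative protocol |
|---|---|---|
| Communication delays, any connected undirected graph | fails for some delays if $K>1$ | converges if $K<4$; fails for some delays if $K\ge4$ |
| No communication delays, connected bipartite graph | oscillates at $K=\pi^2/4$ | converges if $K<\pi^2/2$; oscillates at $K=\pi^2/2$ |

Note that $4>\pi^2/4$. On the trees considered in [1], the non-negative protocol with arbitrary delays thus has a larger margin than the linear protocol with perfect communication. The sufficiency of $K<4$ also holds for time-varying gains, so we can keep the ripple in the dynamics and obtain a design rule without an averaging argument.

Section II states the model and the problem. Section III proves the passivity inequality, the convergence theorems and their sharpness. Section IV derives the design rule, and Section V concludes.

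## II. Preliminaries and problem formulation

### A. Notation

We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The moving average of a signal $f$ is
$$\bar f(t)=\frac1T\int_{t-T}^t f(s)\,\mathrm ds,$$
and $\bar f_+$ means $(\bar f)_+$. Differential equations and inequalities hold almost everywhere.

### B. Graph theory

The graph $\mathcal G$ is undirected and connected, has $N\ge2$ nodes, and may contain cycles. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The incidence matrix is $B$ and the Laplacian is $L=BB^\top$. For $\ell\in\mathbb R^N$, let
$$\eta_i=\frac1{d_i}\sum_{j\in\mathcal N_i}(\ell_j-\ell_i),\qquad V=\tfrac12\ell^\top L\ell. \tag{1}$$
Since $\sum_i d_i\eta_i=0$, the functions $\max_i\eta_i$, $\sqrt V$ and $\max_{i,j}|\ell_i-\ell_j|$ are non-negative and vanish exactly at consensus. They are continuous, positively homogeneous and invariant under common translations. Hence each is bounded by a multiple of the others, with constants depending only on $\mathcal G$.

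### C. Along-path dynamics

The drones fly at speed $v$ and follow straight lines, with path parameters $x_i$. The *lag* of drone $i$ is $\ell_i(t)=vt-x_i(t)$, and the formation is reached when all lags agree. Throughout, the lags are locally Lipschitz and non-decreasing on $\mathbb R$, including their history before $t=0$.

Using a common clock, the drones transmit their averaged lags and keep the last values received. From some time $t_i^{\rm on}\ge0$, drone $i$ computes
$$e_i(t)=\sum_{j\in\mathcal N_i}\big[\bar\ell_j(t-\tau_{ij}(t))-\bar\ell_i(t)\big]. \tag{2}$$
Before that time, for instance while it awaits its first messages, it sets $e_i=0$.

**Assumption 1.** The delays $\tau_{ij}(t)\ge0$ are measurable, and $t-\tau_{ij}(t)\to\infty$.

This allows sampling, packet losses and outages of unbounded length. The protocol of [1, Eqs. (15)–(17)] commands the loss rate
$$\dot\ell_i=k_i\min\{(e_i)_+,\,r_i\}, \tag{3}$$
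with gain $k_i>0$ and saturation level $r_i>0$. To include the ripple, we also consider the more general dynamics
$$\chi_i(t)\min\{(e_i)_+,\,r_i\}\ \le\ \dot\ell_i\ \le\ k_i(e_i)_+,\qquad t\ge0, \tag{4}$$
where $\chi_i\ge0$ and $\int_t^{t+T}\chi_i\ge\chi_0>0$ for all $t$. We define
$$K_i=k_id_iT.$$

**Remark 1.** We read the average in [1] as a trailing window, and we orient the error so that the drone that is ahead waits. Both conventions match the behavior reported in the experiments of [1].

### D. Problem formulation

Let
$$D(t)=\max_{s\in[t-T,t]}\ \max_{i,j}|\ell_i(s)-\ell_j(s)|.$$
The formation is *stable* if $\sup_{t\ge0}D(t)$ can be made arbitrarily small by taking $D(0)$ small. It is *asymptotically stable* if, in addition, $D(t)\to0$ for small $D(0)$.

**Problem 1.** For a given graph, find the largest $\kappa$ such that $K_i<\kappa$ for all $i$ makes the formation asymptotically stable under (3), for all delays satisfying Assumption 1.

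## III. Main results

In the proofs of this section we rescale time so that $T=1$. Since $\bar\ell_j$ is non-decreasing, a communication delay can only reduce $e_i$. Also, the motion of the neighbors can only increase $\eta_i$. Therefore (4) implies
$$0\le\dot\ell_i\le K_i(\bar\eta_i)_+,\qquad \dot\eta_i\ge-\dot\ell_i, \tag{5}$$
and from (1) we have
$$\dot V=-\sum_i d_i\,\eta_i\,\dot\ell_i. \tag{6}$$
A drone removes energy when it waits with $\eta_i>0$, and it adds energy when it waits with $\eta_i<0$. We compare these two amounts for each drone separately.

### A. A sharp passivity inequality

**Proposition 1.** Let $T=1$ and $\nu\ge\pi/2$. Let $\eta$ be locally Lipschitz on $[-1,\infty)$ and let $u$ be measurable, with
$$0\le u\le\nu^2\bar\eta_+,\qquad \dot\eta\ge-u\qquad\text{on }[0,\infty). \tag{7}$$
Put $M=\max_{[-1,0]}\eta_+$. Then, for all $t\ge0$,
$$\int_0^t\eta_-u\ \le\ (\nu-1)^2\int_0^t\eta_+u+\nu^2M^2. \tag{8}$$

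The factor $(\nu-1)^2$ is optimal. Hold $\eta=1$ for one period, and then follow $\eta(s)=1-\nu\sin\nu s$ with $u=-\dot\eta$ for a time
$$t_*:=\frac{\pi}{2\nu}\le1.$$
Raise $\eta$ back to $1$ with $u=0$, and repeat. In each cycle, the two integrals in (8) gain $(\nu-1)^2/2$ and $1/2$. The content of the proposition is that overlapping maneuvers cannot do worse than isolated ones. The direct estimate $\eta(t)\ge\bar\eta(t)-\int_0^1(1-s)u(t-s)\,\mathrm ds$, combined with Young's inequality, gives passivity only for $\nu^2\le2$. Inequality (8) gives it for $\nu^2\le4$.

To prove (8), we construct a storage function on upper bounds for the past. A *profile* is a convex, non-increasing Lipschitz function $P:[0,\infty)\to[0,\infty)$ that vanishes on $[1,\infty)$. It *covers* the time $\tau$ if
$$\int_{\tau+s-1}^{\tau}\eta\le P(s)\qquad\text{for all } s\in[0,1].$$
Thus $P(s)$ bounds the contribution of the past to $\bar\eta(\tau+s)$. Define
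$$q_P(t)=\nu^2\!\int_0^tP(s)\cos\nu(t-s)\,\mathrm ds,\qquad Q_P(t)=\int_0^tq_P,\qquad R(P)=\max_{[0,t_*]}q_P.$$
Then $Q_P(t)=\nu\int_0^tP(s)\sin\nu(t-s)\,\mathrm ds$ and
$$\dot q_P=\nu^2(P-Q_P). \tag{9}$$
Moreover, $q_P\ge0$ on $[0,t_*]$ and $R(P)\le\nu P(0)$. The storage is $R(P)^2/2$, and it has the following variational description.

**Lemma 1.** Call a locally bounded measurable $q\ge0$, with $Q(t)=\int_0^tq$, *feasible* for the profile $P$ if $q(t)\le\nu^2\int_0^t(P-Q)_+$ for all $t\ge0$. The maximum of
$$J_P(q)=2\nu^2\int_0^\infty q\,(P-Q)_+$$
over all feasible $q$ is attained and equals $R(P)^2$.

*Proof.* The function $P-Q_P$ is non-increasing on $[0,t_*]$, and
$$Q_P(t_*)=\nu\int_0^{t_*}P(s)\cos\nu s\,\mathrm ds\ge P(t_*).$$
So $P-Q_P$ has a first zero $\theta\in[0,t_*]$, and $R(P)=q_P(\theta)$ by (9). The function $q^*=q_P\mathbf 1_{[0,\theta]}$ is feasible, with $J_P(q^*)=2\int_0^\theta q_P\dot q_P=R(P)^2$. Let $Q^*$ be its primitive.

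Now let $q$ be feasible, and let $\theta'$ be the first zero of the non-increasing function $P-Q$. We may set $q=0$ after $\theta'$ without changing $J_P(q)$. On $[0,\min\{\theta,\theta'\}]$, feasibility and (9) show that $Z=Q_P-Q$ satisfies $g:=\dot Z+\nu^2\int_0^tZ\ge0$. On that interval, therefore,
$$Z(t)=\int_0^tg(s)\cos\nu(t-s)\,\mathrm ds\ge0.$$
It follows that $\theta'\ge\theta$. For $t\ge\theta$ we have $Q(t)\le Q(\theta')=P(\theta')\le P(\theta)=Q^*(t)$. Hence $Q\le Q^*$ everywhere.

Let $t_Q(z)$ be the first time at which $Q=z$. A change of variables gives
$$J_P(q)=2\nu^2\int_0^{Q(\theta')}\big(P(t_Q(z))-z\big)_+\,\mathrm dz.$$
Since $t_Q\ge t_{Q^*}$, $Q(\theta')\le Q^*(\theta)$ and $P$ is non-increasing, we obtain $J_P(q)\le J_P(q^*)$. ∎

In the next two lemmas, (7) is assumed on $[\tau,\tau']$. The first shows that the storage pays for every overshoot.

**Lemma 2.** Suppose that $P$ covers $\tau$, that $\eta(\tau)=0$, and that $\eta\le0$ on $[\tau,\tau']$. Then some profile $\tilde P$ covers $\tau'$ and satisfies
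$$R(\tilde P)^2+2\int_\tau^{\tau'}\eta_-u\le R(P)^2.$$

*Proof.* Shift time so that $[\tau,\tau']=[0,b]$. On this interval put $q=\eta_-$ and $Q(t)=\int_0^tq$. We have $\bar\eta(t)\le P(t)-Q(t)$ for $t\le1$, and $\bar\eta(t)\le0$ for $t>1$. Thus, on $[0,b]$,
$$u\le\nu^2(P-Q)_+,\qquad q(t)\le\int_0^tu.$$
The function $\tilde P(s)=(P(b+s)-Q(b))_+$ is a profile that covers $b$.

Continue $q$ after $b$ by $q(b+s)=\tilde q(s)$, where $\tilde q$ maximizes $J_{\tilde P}$ and has primitive $\tilde Q$. Since $(P-Q)_+(b+s)=(\tilde P-\tilde Q)_+(s)$, the resulting $q$ is feasible for $P$, and
$$J_P(q)\ge2\int_0^b\eta_-u+R(\tilde P)^2.$$
Lemma 1 completes the proof. ∎

The second lemma limits how much a positive phase can add to the storage.

**Lemma 3.** Suppose that $P$ covers $\tau$, that $\eta\ge0$ on $[\tau,\tau']$, and that $\eta(\tau')=0$. Then some profile $\tilde P$ covers $\tau'$ and satisfies
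$$R(\tilde P)^2\le R(P)^2+2(\nu-1)^2\int_\tau^{\tau'}\eta u.$$

*Proof.* Again let $[\tau,\tau']=[0,b]$. Put $h=\max_{[0,b]}\eta$ and $R=R(P)$. Integrating $\eta u\ge-\eta\dot\eta$ from a maximum point to $b$ gives $h^2\le2\int_0^b\eta u$. It therefore suffices to find $\tilde P$ with
$$R(\tilde P)\le\sqrt{R^2+(\nu-1)^2h^2}. \tag{10}$$

*Step 1: a monotone majorant.* Consider the profile
$$P_h(s)=\max\{P(s),\,h(1-s)_+\}=:h(1-s)_++E(s).$$
By convexity, its slope at $s<1$ is at most $-P_h(s)/(1-s)\le-h$. Hence the excess $E\ge0$ is non-increasing. Using right derivatives, define
$$\zeta(t)=-\dot P_h(t+1)\quad\text{on }[-1,0),\qquad \zeta(t)=\max_{[t,b]}\eta\quad\text{on }[0,b].$$
Then $\zeta$ is non-increasing on $[-1,b]$, with $\zeta(0)=h$ and $\zeta(b)=0$. Since $P_h\ge P$, we have $\bar\zeta\ge\bar\eta_+$ on $[0,b]$. For $0\le s\le t\le b$, (7) gives $\zeta(s)-\zeta(t)\le\int_s^tu$. So $\zeta$ is Lipschitz on $[0,b]$, where it satisfies
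$$-\dot\zeta\le\nu^2\bar\zeta. \tag{11}$$
Set $\tilde P(s)=\int_{b+s-1}^b\zeta$ for $s\le1$, and $\tilde P(s)=0$ for $s>1$. This is a profile, and it covers $b$.

*Step 2: the largest overshoot.* Choose $\theta\in[0,t_*]$ with $q_{\tilde P}(\theta)=R(\tilde P)$. Extend $\zeta$ up to $t_1=b+\theta$ by $\zeta(b+s)=-q_{\tilde P}(s)$. On the extension, $\bar\zeta(b+s)=\tilde P(s)-Q_{\tilde P}(s)$, so (11) holds with equality by (9).

On $[0,t_1]$, the function $\xi=h-\zeta$ is therefore non-negative and satisfies
$$\dot\xi(t)\le\nu^2\Big(h+E(t)-\int_{(t-1)_+}^t\xi\Big),\qquad \xi(0)=0,\qquad \xi(t_1)=h+R(\tilde P).$$
Let $\sigma=\min\{t_1,t_*\}$, $t_0=t_1-\sigma$ and $X(s)=\int_{t_0}^{t_0+s}\xi$. Since $\sigma\le1$, $\xi\ge0$ and $E$ is non-increasing,
$$\ddot X(s)+\nu^2X(s)\le\nu^2\big(h+E(s)\big)\qquad\text{on }[0,\sigma].$$
Multiply by $\cos\nu(\sigma-s)\ge0$ and integrate. The left side becomes $\xi(t_1)-\xi(t_0)\cos\nu\sigma$. Its second term vanishes, because $t_0=0$ or $\sigma=t_*$. Thus
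$$h+R(\tilde P)\le\nu h\sin\nu\sigma+\nu^2\int_0^\sigma E(s)\cos\nu(\sigma-s)\,\mathrm ds. \tag{12}$$

*Step 3: comparison with $R$.* Let $\delta$ be the smaller of $\sigma$ and the first zero of $E$. Put $\beta=\nu(\sigma-\delta)$ and $c=\cos\nu\delta\in[0,1]$. On $(\delta,\sigma]$ we have $E=0$. On $[0,\delta)$ we have $E(s)=P(s)-h(1-s)$ and $\cos\nu(\sigma-s)\le\cos\beta\,\cos\nu(\delta-s)$. The last term of (12) is therefore at most
$$\big[q_P(\delta)-h(\nu\sin\nu\delta-1+c)\big]\cos\beta.$$
Using $q_P(\delta)\le R$ and $\sin\nu\sigma=\sin\nu\delta\cos\beta+c\sin\beta$, we get
$$
\begin{aligned}
h+R(\tilde P)&\le c\,(\nu h\sin\beta+R\cos\beta)+(1-c)(R+h)\cos\beta\\
&\le c\sqrt{R^2+\nu^2h^2}+(1-c)(R+h).
\end{aligned}
$$
Both $\sqrt{R^2+\nu^2h^2}$ and $R+h$ are at most $h+\sqrt{R^2+(\nu-1)^2h^2}$, the former by the triangle inequality. This proves (10). ∎

*Proof of Proposition 1.* Fix $t$. Let $\tau_0$ be the first time in $[0,t]$ with $\eta\ge0$, or $\tau_0=t$ if there is none. On $(0,\tau_0)$ we have $u\le\nu^2(M-Q)_+$, where $Q(s)=\int_0^s\eta_-$. Hence
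$$2\int_0^{\tau_0}\eta_-u\le\nu^2M^2.$$
The profile $P_0(s)=M(1-s)_+$ covers $\tau_0$, and $R(P_0)\le\nu M$.

Select finitely many components $I_1,\dots,I_n$ of $\{s\in(\tau_0,t):\eta(s)<0\}$, and replace $\eta$ by $0$ on all the other components. The modified function is Lipschitz and satisfies (7) on $[0,t]$ with the same $u$. Apply Lemmas 3 and 2 alternately, starting from $P_0$, and add the inequalities. This gives
$$2\sum_{m=1}^n\int_{I_m}\eta_-u\le\nu^2M^2+2(\nu-1)^2\int_0^t\eta_+u.$$
Exhausting the components and adding the bound on $[0,\tau_0]$ yields (8). ∎

### B. Consensus under arbitrary communication delays

**Theorem 1.** Let $\mathcal G$ be connected and undirected, let Assumption 1 hold, and suppose that $K_i<4$ for all $i$. Along every solution of (2) and (4), all lags converge to a common finite value $\ell^*$, and
$$0\le\ell^*-\ell_i(t)\le C\,D(t)\qquad\text{for all }t\ge0. \tag{13}$$
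The constant $C$ depends only on $\mathcal G$ and $\max_iK_i$. In particular, the formation is globally asymptotically stable. If the delays are bounded, the convergence is exponential.

*Proof. Step 1: energy bound.* Put $\nu=\max\{\pi/2,\max_i\sqrt{K_i}\}<2$ and $\mu(t)=\max_i\max_{[t-1,t]}\eta_i$. By Section II-B, $\mu$ and $D$ are comparable. Fix $t_0\ge0$ and write $\mu_0=\mu(t_0)$. By (5), Proposition 1 applies to each pair $(\eta_i,\dot\ell_i)$ from time $t_0$. Together with (6), it gives
$$V(t)+\nu(2-\nu)\sum_id_i\int_{t_0}^t(\eta_i)_+\dot\ell_i\le V(t_0)+\nu^2\mu_0^2\sum_id_i.$$
So there is $c\ge1$, depending only on $\mathcal G$ and $\nu$, such that
$$|\ell_i(t)-\ell_j(t)|\le c\mu_0\quad(t\ge t_0-1),\qquad \sum_i\int_{t_0}^\infty(\eta_i)_+\dot\ell_i\le c\mu_0^2. \tag{14}$$
By (5), we also have $\dot\ell_i\le4c\mu_0$ after $t_0$. If $\mu_0=0$, the lags remain equal and constant, so assume $\mu_0>0$.

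*Step 2: the loss of distance is finite.* Let $m(t)=\min_i\ell_i(t)$. Let $s_n\ge t_0$ be the first time at which $m=m(t_0)+4cn\mu_0$, when there is one. Consecutive times $s_n$ are at least $1$ apart.

Suppose that $n\ge1$, that $s_{n+1}$ exists, and that $\mu(s_n)>\mu_0/2$. Then $\eta_i(s)>\mu_0/2$ for some $i$ and some $s\in[s_{n-1},s_n]$. By (14), $\ell_i(s_{n+1})-\ell_i(s)\ge3c\mu_0$. By (5), $\eta_i(t)\ge\eta_i(s)-(\ell_i(t)-\ell_i(s))$ for $t\ge s$. Consequently,
$$\int_{s_{n-1}}^{s_{n+1}}(\eta_i)_+\dot\ell_i\ge\frac{\mu_0^2}{8}.$$
These intervals cover almost every time at most twice, so (14) allows at most $16c$ such indices $n$.

Let $n_0=\lfloor16c\rfloor+2$. Either $m$ never increases by $4cn_0\mu_0$, or $\mu(s_n)\le\mu_0/2$ for some $1\le n<n_0$. In the second case, restart the argument at $s_n\ge t_0+1$. Summing the geometric series gives $m(\infty)-m(t_0)\le8cn_0\mu_0$. By (14), each lag converges and
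$$\ell_i(\infty)-\ell_i(t_0)\le(8n_0+1)\,c\,\mu(t_0). \tag{15}$$

*Step 3: the limits agree.* Assumption 1 gives $e_i(t)\to d_i\eta_i(\infty)$. If this limit were positive, the lower bound in (4) would make $\ell_i$ unbounded. Hence $\max_i\eta_i(\infty)\le0$, which means that the limits agree. Now (13) follows from (15).

*Step 4: the rate.* Suppose that $\tau_{ij}\le\tau$ for all $i,j$. Put
$$\Delta(t)=\sum_i(\ell^*-\ell_i(t)),\qquad \delta(t)=\Delta(t-1-\tau)-\Delta(t+1).$$
Take $t$ so large that all drones use (2) and $\mu(t)\le\min_ir_i$. Let $i$ attain the maximum in $\mu(t)$. The total increase of all lags on $[t-1-\tau,t+1]$ is $\delta(t)$, so $e_i\ge d_i(\mu(t)-\delta(t))$ on $[t,t+1]$. Then (4) gives $\delta(t)\ge\chi_0(\mu(t)-\delta(t))$.

Combining this with (15), we get $\Delta(t+1)\le\Delta(t)\le C'\delta(t)$ for a constant $C'$. Equivalently,
$$\Delta(t+1)\le\frac{C'}{1+C'}\,\Delta(t-1-\tau),$$
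which proves exponential convergence. ∎

### C. The constant 4 is sharp on every graph

A simple communication pattern attains the threshold. In the *round-robin schedule*, the drones take turns cyclically at the times $0,2T,4T,\dots$. At its turn, a drone receives the current averages of its neighbors, and it keeps them until its next turn. Its first turn is $t_i^{\rm on}$. All delays are at most $2NT$.

**Theorem 2.** Consider (2)–(3) on any connected undirected graph, with the round-robin schedule.

1. If $K_i\ge4$ for all $i$, the formation is not asymptotically stable.
2. For any drone $p$ and any $K_p>4$, there is $K<4$ such that the formation is unstable when $K_i=K$ for all $i\ne p$.

*Proof.* Let $\nu_i=\sqrt{K_i}\ge\pi/2$, and start from constant histories. Consider a turn of drone $i$ such that all lags were constant during the preceding period and all other drones have $e_j\le0$. Those drones keep their lags until their own turns. Let $s$ be the time since the turn began, and let $\eta_i$ be evaluated at $s=0$.

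If $\eta_i\le0$, nothing moves. If $0<d_i\eta_i\le r_i$, direct substitution gives
$$\ell_i(s)=\ell_i(0)+\nu_i\eta_i\sin\nu_is,\qquad e_i(s)=d_i\eta_i\cos\nu_is,$$
up to $s=\pi/(2\nu_i)\le1$. Afterwards $e_i\le0$ and $\ell_i$ is constant, so the next turn starts under the same conditions. Until a saturation occurs, each turn therefore performs the update
$$\ell_i\leftarrow\ell_i+\nu_i(\eta_i)_+,\qquad V\leftarrow V+\tfrac12d_i\nu_i(\nu_i-2)(\eta_i)_+^2. \tag{16}$$

For the first claim, suppose that the formation is stable. Then solutions with small $D(0)$ never saturate. By (16), $V$ does not decrease from turn to turn, so those with $V(0)>0$ do not converge.

For the second claim, let $F$ be the map given by one full round of (16). First take $\nu_i=2$ for $i\ne p$. Then $V$ never decreases, and it increases whenever $\ell_p$ does. Starting from any $\ell$ with $V>0$, the lag $\ell_p$ must eventually increase. Otherwise $V$ and $\ell_p$ would be constant, so the lags would be bounded and would converge. Their limit would have all $\eta_i\le0$ and hence $V=0$, a contradiction.

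The open sets $\{V\circ F^n>1\}$ thus form an increasing cover of the compact set $\{V=1,\ \sum_i\ell_i=0\}$. By homogeneity and translation invariance, there are $n$ and $\lambda>1$ such that $V\circ F^n\ge\lambda V$ everywhere. By continuity on the same compact set, this persists with a smaller $\lambda>1$ when the $\nu_i$, $i\ne p$, are slightly below $2$. Arbitrarily small disagreements then grow until a saturation occurs, which proves instability. ∎

Theorems 1 and 2 solve Problem 1: $\kappa=4$ on every connected undirected graph.

**Remark 2.** The update (16) is a one-sided form of successive over-relaxation with factor $\sqrt{K_i}$. The condition $K_i<4$ matches the classical Ostrowski–Reich requirement that this factor be less than $2$ [14]. Theorem 1 shows that no simultaneous or overlapping schedule lowers the threshold.

### D. The margin without communication delays

With perfect communication and constant gains, the margin is larger. The proof uses the classical Popov multiplier [15]. The additional observation is that $y^\top Ly\le\sum_id_iy_i^2$ for non-negative vectors $y$, so the degrees replace $\lambda_{\max}(L)$.

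**Theorem 3.** Consider (2)–(3) on a connected undirected graph, with $\tau_{ij}\equiv0$ and $t_i^{\rm on}=0$. If $K_i<\pi^2/2$ for all $i$, then $D(t)\to0$ and $\dot\ell(t)\to0$ along every solution. If the graph is bipartite and all $K_i=\pi^2/2$, there are solutions whose disagreement is periodic, non-zero and arbitrarily small.

*Proof.* Put $z=B^\top\ell$, $f=\dot z$, $K=\max_iK_i$ and $a=2/\pi^2$, so that $e=-B\bar z$. Since $\dot\ell\ge0$,
$$\|f\|^2\le\sum_id_i\dot\ell_i^2\le K\,e^\top\dot\ell. \tag{17}$$
Let $W=\sum_i\int_0^{e_i}k_i\min\{s_+,r_i\}\,\mathrm ds\ge0$. We have $\dot V=f^\top z$, $\dot W=-f^\top\dot{\bar z}$, and
$$z(t)=\bar z(t)+\int_0^1(1-s)f(t-s)\,\mathrm ds,\qquad \dot{\bar z}(t)=\int_0^1f(t-s)\,\mathrm ds.$$
Therefore
$$\frac{\mathrm d}{\mathrm dt}(V+2aW)=-e^\top\dot\ell+f(t)^\top\!\int_0^1(1-s-2a)f(t-s)\,\mathrm ds. \tag{18}$$

The Fourier transform of the kernel in (18) has real part $(1-\cos w)/w^2-2a\sin w/w$. We claim that this is at most $a$. Put $w=2\varphi>0$. The claim is clear if $\sin\varphi=0$, and otherwise it is equivalent to
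$$G(\varphi):=\frac{\varphi^2}{\sin^2\varphi}+2\varphi\cot\varphi\ge\frac{\pi^2}4.$$
Since $G'(\varphi)=2\cot\varphi\,(1-\varphi^2/\sin^2\varphi)$, the minimum on $(0,\pi)$ is $G(\pi/2)=\pi^2/4$. For $\varphi>\pi$, we have $G=\varphi^2-1+(1+\varphi\cot\varphi)^2>\pi^2/4$. The claim follows.

Apply Plancherel's theorem to $f\mathbf 1_{[0,t]}$. The integral over $[0,t]$ of the last term of (18) is then at most $a\int_0^t\|f\|^2$, plus a constant due to the initial history. By (17),
$$V(t)+(1-aK)\int_0^te^\top\dot\ell$$
is bounded, and $aK<1$. Hence $z$, $e$ and $\dot e$ are bounded. The non-negative function $e^\top\dot\ell$ is integrable and uniformly continuous, so it tends to zero by Barbalat's lemma [15]. Thus $(e_i)_+\to0$ and $\dot\ell\to0$. Since $\sum_ie_i=0$, we get $L\bar\ell=-e\to0$. Finally, $\ell-\bar\ell\to0$ gives $D\to0$.

For the last claim, $y(t)=\rho\cos\pi t$ satisfies $\dot y=-(\pi^2/2)\bar y$. Give the two classes of the bipartition the lags $\ell^{(1)}$ and $\ell^{(2)}$, where $\ell^{(1)}-\ell^{(2)}=y$, $\dot\ell^{(1)}=(\dot y)_+$ and $\dot\ell^{(2)}=(\dot y)_-$. This solves (3) for every small $\rho>0$. ∎

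**Remark 3 (the linear protocol).** Consider $\dot\ell_i=k_ie_i$ without the sign constraint, with $T=1$ and all $K_i=K$. On a bipartite graph without delays, the same two-class reduction gives $\dot y=-2K\bar y$, which oscillates at $K=\pi^2/4$.

With delays, the linear protocol fails on every graph for every $K>1$. Choose $w\in(0,2\pi)$ with $w^2=2K(1-\cos w)$, and let $H=(1-e^{-\mathrm iw})/(\mathrm iw)$. Then $|\mathrm iw+KH|=|KH|$, so $\mathrm iw+KH=KHe^{\mathrm i\psi}$ for some $\psi$. Given any phases $\varphi_i$, choose constant delays with
$$w\tau_{ij}\equiv\varphi_j-\varphi_i-\psi\pmod{2\pi}.$$
Then $\ell_i=\rho\cos(wt+\varphi_i)$ is a solution for every $\rho$.

## IV. Application to the oscillating drones

A weaving drone does not lose distance at the constant rate in (3). With $w_\gamma=2\pi/T$, the along-path model and the amplitude law of [1, Eqs. (9), (11) and Remark 2] are
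$$\dot x_i=\sqrt{v^2-A_i^2w_\gamma^2\cos^2w_\gamma t},\qquad A_i=\frac{k_A}{w_\gamma}\sqrt{v^2-(v-U_i)^2}, \tag{19}$$
where $k_A>1$ and
$$U_i=(v-\epsilon)\min\{(e_i)_+/r_i,\,1\},\qquad \epsilon=\frac{v\sqrt{k_A^2-1}}{k_A}.$$
Here $r_i$ is the error at which drone $i$ commands its largest amplitude. Model (19) assumes exact tracking of the oscillation and neglects $\dot A_i$. The next result concerns this model and does not cover the heading loop.

**Corollary 1.** Consider (2) and (19) on a connected undirected graph, under Assumption 1. If
$$r_i>\frac{d_i\,vT}{4}\qquad\text{for all }i, \tag{20}$$
then $x_i-x_j\to0$ and $A_i\to0$ for all $i,j$, and the distance lost obeys (13). The convergence is exponential if the delays are bounded.

*Proof.* Bounding the cosine by $1$ gives
$$\dot\ell_i\le v-k_A\sqrt{(v-U_i)^2-\epsilon^2}.$$
The right side is convex in $U_i\in[0,v-\epsilon]$, with end values $0$ and $v$. Thus $\dot\ell_i\le vU_i/(v-\epsilon)\le(v/r_i)(e_i)_+$. In the other direction, $v-\sqrt{v^2-s}\ge s/(2v)$ gives $\dot\ell_i\ge\frac12U_i\cos^2w_\gamma t$.

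So (4) holds with $k_i=v/r_i$, and (20) says that $K_i<4$. Theorem 1 applies, and $e_i\to0$ implies $A_i\to0$. ∎

The length $vT$ is the distance flown in one oscillation, so (20) asks for a quarter of that length per neighbor. For the values $v=16$ m/s and $w_\gamma=0.6$ rad/s flown in [1], a saturation level of $42$ m per neighbor suffices. Each drone can check the rule from its own degree. The rule is only sufficient, since the sharpness in Theorem 2 concerns (3).

## V. Conclusions

The one-period average limits the gain of non-negative consensus. Under arbitrary communication delays satisfying Assumption 1, the best uniform bound is $k_id_iT<4$ on every connected undirected graph. For the time-invariant protocol without communication delays, it rises to $\pi^2/2$, which is sharp on bipartite graphs. Both bounds exceed those of the linear protocol, because a neighbor that can only wait never enlarges a drone's overshoot.

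The proofs rely on symmetric links and non-decreasing lags. Directed graphs, wind, unequal speeds and the heading dynamics are not covered, and the exact threshold for the ripple in (19) remains open.
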